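# When do the Bayesian and residual score metrics learn the same network? A three-halves law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when two ways of adjusting for exogenous variables, the fully Bayesian approach and the residual approach, give the same posterior distribution over Gaussian Bayesian networks. We allow $p$ variables in unknown order, $m$ exogenous variables and $n$ samples, and draw the data from the Bayesian model. Under a sparsity prior on graphs of bounded degree, the mean Kullback-Leibler divergence between the two posteriors has exact order $mp\{\log(pn)/n\}^{3/2}$. For $m=o(n/\log n)$, the posteriors merge in total variation if and only if $mp\ll(n/\log n)^{3/2}$, and become mutually singular if and only if $mp\gg(n/\log n)^{3/2}$. The residual approach can therefore be asymptotically lossless for the graph when variables far outnumber samples. The upper bound holds, within one logarithm, for every prior on graphs of bounded degree. We also find the rate at which the residual approach learns the Markov equivalence class. No strong faithfulness, minimum edge strength or eigenvalue condition is used.

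## 1 Introduction

Kasza, Glonek and Solomon [8] extended the BGe score metric [5] to samples affected by exogenous variables, such as site or temperature. Their Bayesian metric needs a prior covariance matrix for the effects of these variables. Their residual metric projects the effects out and needs no such input. Kasza and Solomon [9] asked what this convenience costs. For a fixed graph on a fixed set of variables, they argued that the divergence between the two posteriors for the *parameters* vanishes as $n\to\infty$.

The metrics were designed, however, to learn the *graph*, often with $p>n$. A regular parameter receives about $1/(2n)$ units of information from the $n$th sample [2]. Counting parameters thus suggests that the approaches agree only when $mp\ll n$, which would exclude the intended applications. We show that for the graph the boundary is instead $mp\asymp(n/\log n)^{3/2}$.

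The exponent has a simple explanation. Put $\varepsilon^2=\log(pn)/n$. A fraction of order $\varepsilon$ of the edges are too weak to detect, and each further sample carries information of order $\varepsilon^2$ about each of them. The difficulty is to show that nothing else contributes more, although the ordering is unknown, paths may cancel, and many orientations are in doubt.

Available high-dimensional theory for structure learning avoids weak edges, by assuming strong faithfulness [7] or a minimum signal strength [1, 12, 17]. Strong faithfulness often fails for random coefficients [14], and here the weak edges determine the answer. Lungu *et al.* [11] obtain concentration rates for graph posteriors, but with $p$ fixed. The work closest to our method is that of Lin *et al.* [10], who study, for individual graphs, the volume of parameters at which a partial correlation is small. We bound such volumes uniformly in the graph and in $p$, for a family of partial correlations large enough to separate equivalence classes. We also use characteristic imsets [13], and the exchangeability of the truth with a posterior draw, known in statistical physics as the Nishimori identity [16].

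Section 2 sets out the model and the two posteriors, and Section 3 compares them. Section 4 interprets the results for several designs. The longer proofs are in the appendices.

## 2 Learning Bayesian networks with exogenous variables

Let $\mathcal G_d$ be the set of directed acyclic graphs on $\{1,\dots,p\}$, $p\ge2$, in which each node has at most $d\ge1$ neighbours. Write $P_j$ for the parents of $j$ and $F_j=P_j\cup\{j\}$. Distances and cycles always refer to the undirected skeleton.

The graph $G$ is drawn from a prior $\pi$ on $\mathcal G_d$. Given $G$, the $n$ samples $x_j$ of variable $j$ follow the model of [8, 9]:
$$
x_j\mid x_{P_j},\gamma_j,\psi_j,\mathbf b_j\sim N_n(x_{P_j}\gamma_j+Q\mathbf b_j,\ \psi_jI),
$$
$$
\gamma_j\mid\psi_j\sim N(0,\tau^{-1}\psi_jI),\quad \mathbf b_j\mid\psi_j\sim N_m(0,\psi_jV),\quad \psi_j\sim\text{Inverse Gamma}\Big(\frac{\delta+|P_j|}2,\frac\tau2\Big).
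$$
Parameters at different nodes are independent, as are $\gamma_j$ and $\mathbf b_j$ given $\psi_j$. The $n\times m$ matrix $Q$ has rank $m$, with $1\le m<n$, and $V$ is positive definite. By rescaling the data we take $\tau=1$. **We assume $\delta>4$**, so that every $\psi_j$ has finite prior variance.

Let $\theta=(\gamma_j,\psi_j)_j$, let $\Sigma$ be the covariance matrix of the network $(G,\theta)$, and let $K=\Sigma^{-1}$. Principal submatrices are written $\Sigma_S$, and $\Sigma_S^{-1}$ means $(\Sigma_S)^{-1}$.

If $Y$ has $k$ independent $N(0,\Sigma)$ rows, its marginal density given $G$ is the BGe metric [5],
$$
\prod_j\frac{f(Y_{F_j})}{f(Y_{P_j})},\qquad f(Y_S)\propto\det(I+Y_S^TY_S)^{-(k+\delta+|S|-1)/2}.\tag{1}
$$
The densities $f$ are consistent under marginalisation of columns. Markov equivalent graphs receive the same value in (1). They are the graphs with the same adjacencies and v-structures [15].

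Two features of the prior will matter. Let $s$ be the larger of 1 and the expected number of edges, and let $s_0$ be the expected number of cycles of length three or four. Bounded degree gives $s_0=O(s)$. The *sparsity prior*, a version of that used in [4], is
$$
\pi(G)\propto\beta^{\#\text{edges of }G},\qquad G\in\mathcal G_d,\quad\beta=\lambda/p,
$$
with $\lambda>0$ fixed. Constants $c,C,C_0>0$, and those implied by $\asymp$, depend only on $d$, $\delta$ and, where relevant, $\lambda$. The values of $c$ and $C$ may change between occurrences.

### The two posterior distributions

The Bayesian metric integrates out the $\mathbf b_j$. Normalising it gives $\pi_B$, the law of $G$ given the data matrix $X$.

For the residual metric, put $N=n-m$ and choose an $n\times N$ matrix $P$ with $P^TQ=0$ and $P^TP=I$. The metric applies (1) to $Y=P^TX$. Normalising it gives $\pi_R$, the law of $G$ given $Y$.

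Expectations are over the graph, parameters and data. In particular, the Bayesian approach is given the correct $V$, which is the case most favourable to it.

## 3 Comparison of approaches

We compare the posteriors through
$$
D(\pi_B,\pi_R)=\sum_G\pi_B(G)\log\frac{\pi_B(G)}{\pi_R(G)}
$$
and the total variation distance $\mathrm{TV}(\pi_B,\pi_R)$. For a sequence of rows that are independent $N(0,\Sigma)$ given $(G,\theta)$, let $J_k$ be the mutual information between $G$ and row $k+1$, conditional on the first $k$ rows.

**Lemma 3.1.** *The pair $(\pi_B,\pi_R)$ has the law of the BGe posteriors based on the first $n$ and the first $N$ rows of such a sequence. Hence, for all $Q$ and $V$,*
$$
E\,D(\pi_B,\pi_R)=\sum_{k=N}^{n-1}J_k .
$$

*Proof.* After $\mathbf b_j$ is integrated out, the error at node $j$ has covariance $\psi_jR$, where $R=I+QVQ^T$. Since $P^TRP=I$, we can complete $P$ to a square matrix $T=(P,P_1)$ with $T^TRT=I$. The rows of $T^TX$ are independent $N(0,\Sigma)$, and the first $N$ of them form $Y$. The mean divergence is therefore $I(G;P_1^TX\mid Y)$, and the chain rule gives the sum. ∎

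Throughout, put
$$
\varepsilon=\sqrt{\log(pN)/N}.
$$

**Theorem 3.1.** *Suppose that $N\ge C_0\log p$.*

*(a) For every prior on $\mathcal G_d$,*
$$
E\,D(\pi_B,\pi_R)\le Cm\varepsilon^3\{s+s_0\log(1/\varepsilon)\}.
$$

*(b) For the sparsity prior, if $p$ is sufficiently large, $m\le n/2$ and $\log n\le p$, then*
$$
E\,D(\pi_B,\pi_R)\asymp mp\Big\{\frac{\log(pn)}n\Big\}^{3/2}.
$$

*Proof.* See Appendices B and C. ∎

A large mean divergence need not make two distributions distinguishable. The main result shows that here it does.

**Theorem 3.2.** *Use the sparsity prior, let $n,p\to\infty$ with $m=o(n/\log n)$, and put*
$$
\varrho=mp\Big(\frac{\log n}n\Big)^{3/2}.
$$
*Then $E\,\mathrm{TV}(\pi_B,\pi_R)\to0$ if and only if $\varrho\to0$, and $E\,\mathrm{TV}(\pi_B,\pi_R)\to1$ if and only if $\varrho\to\infty$.*

*Proof.* See Appendix D. ∎

Below the boundary, all statements about the graph simultaneously receive asymptotically the same probability under the two approaches. Above it, some set of graphs has probability near one under one approach and near zero under the other.

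The same analysis shows how much the residual approach learns. Since $Y$ does not involve the $\mathbf b_j$, the next result holds whatever their values.

**Theorem 3.3.** *Suppose that $N\ge C_0\log p$.*

*(a) For every prior on $\mathcal G_d$, the expected number of adjacencies and v-structures in which a draw from $\pi_R$ differs from $G$ is at most $Cs\varepsilon\log(1/\varepsilon)$.*

*(b) Let $H_N$ be the expected entropy of the equivalence class under $\pi_R$. For every prior on $\mathcal G_d$, we have $H_N\le CN\varepsilon^3\{s+s_0\log(1/\varepsilon)\}$. For the sparsity prior, with $p$ sufficiently large and $\log N\le p$,*
$$
H_N\asymp p\,\log^{3/2}(pN)/\sqrt N .
$$

*Proof.* See Appendix D. ∎

In particular, $N\gg\log p$ residual samples reduce the expected number of such errors to $o(s)$.

## 4 Examples

### 4.1 A few exogenous variables

The grape-berry analysis in [9] adjusts for three vineyards or six temperatures. For any fixed $m$, under the sparsity prior, the posteriors merge exactly when $p=o\{(n/\log n)^{3/2}\}$. They merge for $p=n^{1.4}$ genes, for instance. For $p=n^{1.5}$, adjusting for a single exogenous variable makes them asymptotically singular. In both cases, a draw from the residual posterior has only $o(p)$ wrong adjacencies on average.

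### 4.2 Many batches

With $m=n^\alpha$ batch effects, $0<\alpha<1$, the boundary moves to $p\asymp n^{3/2-\alpha}/\log^{3/2}n$. For paired samples with one effect per pair, $m=n/2$. Theorems 3.1(b) and 3.3(b) then show that the information discarded has the same order as all the uncertainty that remains about the equivalence class.

### 4.3 Informative priors

A prior built from pathway databases may make edges strongly dependent and favour feed-forward triangles. Theorem 3.1(a) still applies if degrees are bounded. By Pinsker's inequality, the posteriors merge whenever $mp\,\varepsilon^3\log(1/\varepsilon)\to0$ and $N\ge C_0\log p$.

## 5 Conclusion

For learning structure, the cost of leaving the exogenous effects unmodelled decays as $n^{-3/2}$, apart from logarithms. This justifies the residual metric well into the range $p>n$, and Theorem 3.2 identifies where it stops reproducing the Bayesian posterior.

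The results are averages over the prior, with unspecified constants, and they concern posterior distributions rather than their modes. The upper bounds need bounded degree and $\delta>4$, so they do not cover the value $\delta=2$ used in [8]. We do not know whether the logarithm multiplying $s_0$ is necessary.

## Appendix A

This appendix collects properties of the parameter prior. The graph $G\in\mathcal G_d$ is fixed.

Put $\omega_j=\psi_j^{-1/2}$ and $g_j=\omega_j\gamma_j$, with entries $g_{ij}$ for $i\in P_j$. All these coordinates are independent, with $g_{ij}\sim N(0,1)$ and $\omega_j^2\sim\chi^2_{\delta+|P_j|}$. If $e_i$ denotes a coordinate vector, then
$$
K=\sum_jv_jv_j^T,\qquad v_j=\omega_je_j-\sum_{i\in P_j}g_{ij}e_i .\tag{2}
$$
Thus $K_{aa}$ is chi-squared with at most $\delta+d$ degrees of freedom. For $a\ne b$, we have $K_{ab}=0$ unless $a$ and $b$ are adjacent or share a child.

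**Lemma A.1.** $E\Sigma_{aa}^2\le\{(\delta-2)(\delta-4)\}^{-1}$ *for every node $a$.*

*Proof.* Let $\mu=\{(\delta-1)(\delta-2)(\delta-4)\}^{-1}$. We show by induction along a topological order that, for $a\ne b$,
$$
E\Sigma_{aa}=\frac1{\delta-2},\quad E\Sigma_{aa}^2\le(\delta-1)\mu,\quad E\Sigma_{aa}\Sigma_{bb}\le(\delta-3)\mu,\quad E\Sigma_{ab}^2\le\mu .
$$
Let the next node $j$ have $k$ parents, and let $a$ be an earlier node. Then $\Sigma_{jj}=\psi_j(1+g_j^T\Sigma_{P_j}g_j)$ and $\Sigma_{ja}=\psi_j^{1/2}\sum_ig_{ij}\Sigma_{ia}$. Since $E\psi_j=1/(\delta+k-2)$, the formula for the mean is preserved. Moreover,
$$
E\Sigma_{ja}^2\le\frac{(\delta-1)+(k-1)}{\delta+k-2}\mu=\mu,
$$
$$
E\Sigma_{jj}\Sigma_{aa}\le\frac{(\delta-1)(\delta-4)+(\delta-1)+(k-1)(\delta-3)}{\delta+k-2}\mu=(\delta-3)\mu,
$$
$$
E\Sigma_{jj}^2=\frac{E\{(1+\operatorname{tr}\Sigma_{P_j})^2+2\operatorname{tr}\Sigma_{P_j}^2\}}{(\delta+k-2)(\delta+k-4)}
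\le\frac{(\delta-2)(\delta-4)+2k(\delta-4)+k(k+2)}{(\delta+k-2)(\delta+k-4)}(\delta-1)\mu .
$$
The last fraction equals one. ∎

The next identity replaces strong faithfulness. It shows that certain partial precisions are bilinear in two parameters of a single node, whatever the rest of the network.

**Lemma A.2.** *Let $a\ne b$ belong to $F_j$, and let $R\supseteq\{a,b,j\}$. Write $x,y$ for coordinates $a,b$ of $v_j$. Then*
$$
(\Sigma_R^{-1})_{ab}=\sigma^{-2}\{z_0+(x+x_0)(y+y_0)\},
$$
*where $x_0,y_0,z_0,\sigma$ do not depend on $x,y$, and $1\le\sigma^2\le1+\|g_j\|^2\operatorname{tr}\Sigma_{P_j}$.*

*Proof.* Write $v=v_j$ and $K=L+vv^T$, and let $O$ be the complement of $R$. Deleting row and column $j$ from $L$ gives the precision matrix of the network in which variable $j$ is set to zero. Since $j\notin O$, the block $L_{OO}$ is invertible, and its inverse is a conditional covariance matrix in that network. Taking the Schur complement of $K_{OO}$ gives
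$$
\Sigma_R^{-1}=L_{RR}-L_{RO}L_{OO}^{-1}L_{OR}+\tilde v\tilde v^T/\sigma^2,
$$
$$
\tilde v=v_R-L_{RO}L_{OO}^{-1}v_O,\qquad\sigma^2=1+v_O^TL_{OO}^{-1}v_O .
$$
Only $v_R$ involves $x$ and $y$. The vector $v_O$ is supported on $P_j$, and setting variable $j$ to zero does not alter the law of its parents. Since conditioning reduces Gaussian variances, the bound on $\sigma^2$ follows. ∎

For a set $B$, put $\kappa(B)=\sum_{a\in B}K_{aa}$ and $w(B)=\sum_{a\in B}\Sigma_{aa}$. If $B$ is nonempty, then $\kappa(B)w(B)\ge1$. Let $B_j$ be the ball of radius 10 about $j$, and write $\kappa_j=\kappa(B_j)$ and $w_j=w(B_j)$. Define $r_j$ as the least of the following numbers, with $r_j=\infty$ if there are none:

1. $|(\Sigma_R^{-1})_{ab}|/\kappa_j$, where $a\neq b$ lie in $F_j$ and $\{a,b,j\}\subseteq R\subseteq B_j$;
2. $|g_{ih}\omega_h\,g_{i'h'}\omega_{h'}|/\kappa_j^2$, where $i\to h$ and $i'\to h'$ are distinct edges incident to $j$.

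**Lemma A.3.** *For every node $j$ and every $t>0$,*
$$
E[\kappa_jw_j1\{|K_{ij}|\le t\kappa_j\}]\le Ct\quad(i\in P_j),\tag{3}
$$
$$
E[\kappa_jw_j1\{r_j\le t\}]\le Ct\log(2+1/t).\tag{4}
$$

*Proof.* We first bound the weights. Let $E_h$ integrate over the parameters of node $h$. Variable $a$ can be written $X_a^0+\alpha X_h$, where $X_a^0$ is its value when variable $h$ is set to zero. Neither $X_a^0$ nor $\alpha$ involves the parameters of $h$. The cross term in the variance has $E_h$-mean zero, and
$$
\Sigma_{hh}\le C\omega_h^{-2}(1+\|g_h\|^2)E_h\Sigma_{hh}.
$$
Consequently $\Sigma_{aa}\le C(1+\omega_h^{-2})(1+\|g_h\|^2)E_h\Sigma_{aa}$.

Apply this successively to the nodes of $B^+$, the union of $B_j$ and its children. Put
$$
\Lambda=1+\sum_{h\in B^+}(\omega_h^2+\|g_h\|^2),\qquad\Pi=\prod_{h\in B^+}(1+\omega_h^{-2}).
$$
We obtain
$$
\kappa_j\le\Lambda,\qquad1+w_j\le\bar w\,\Pi\Lambda^C,
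$$
where $\bar w\ge1$ depends only on parameters outside $B^+$. Lemma A.1 gives $E\bar w^2\le C$. Since $\delta>4$, the expectation of $\Pi^2$ times any fixed power of $\Lambda$ is bounded.

The minimum defining $r_j$ has boundedly many terms. If one of them is at most $t$, then
$$
|z_0+(x+x_0)(y+y_0)|\le tM\Lambda^2 .\tag{5}
$$
Here $x,y$ are, up to sign, two parameter coordinates from $B^+$, and $x_0,y_0,z_0,M$ do not depend on them. For a term of the first kind, this follows from Lemma A.2 with $M=1+\operatorname{tr}\Sigma_{P_j}$. For the second kind, take the two $g$ coordinates and $M=\Pi$. In both cases $1\le M\le\bar w\Pi\Lambda^C$.

Condition on all other coordinates. Let $\Lambda_0,\Pi_0$ be $\Lambda,\Pi$ with the terms involving $x,y$ omitted. On the shell $\ell-1\le\max(|x|,|y|)<\ell$, we have $\Lambda\le3\ell^2\Lambda_0$. There, $\kappa_jw_j$ times the density of $(x,y)$ is at most $C\bar w\Pi_0\Lambda_0^Ce^{-\ell}$, because the density of an $\omega$ coordinate absorbs the factor $1+\omega^{-2}$.

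The part of $[-\ell,\ell]^2$ on which the left side of (5) is at most $\zeta$ has area at most
$$
2\int_0^\ell\min(2\ell,2\zeta/u)\,du\le4\zeta\{1+\log_+(\ell^2/\zeta)\}.
$$
Take $\zeta=9tM\ell^4\Lambda_0^2$ and sum over $\ell\ge1$. The conditional expectation is at most $Ct\log(2+1/t)M\bar w\Pi_0\Lambda_0^C$, and averaging proves (4).

For (3), equation (2) shows that $K_{ij}+g_{ij}\omega_j$ does not involve $g_{ij}$. The event therefore implies $|g_{ij}+x_0|\le t\Pi\Lambda$, with $x_0$ free of $g_{ij}$. The same argument applies, with the length of an interval in place of the area. ∎

## Appendix B

Here we prove that, for $N\ge C_0\log p$,
$$
J_N\le C\varepsilon^3\{s+s_0\log(1/\varepsilon)\}.\tag{6}
$$
We take $C_0$ large, so that $\varepsilon$ is small. The right side then decreases with $N$, and Theorem 3.1(a) follows from Lemma 3.1.

**Step 1: a second draw.** Let $z$ be a further row. Draw $(G',\theta')$ from the posterior given $Y$, conditionally independently of $(G,\theta,z)$. The two networks are exchangeable given $Y$, so $(G',\theta',Y)$ has the law of $(G,\theta,Y)$. Primes will denote quantities belonging to the second network.

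For nonempty $S$, define
$$
u_G(S)=\#\{j:F_j=S\}-\#\{j:P_j=S\},\qquad u=u_G-u_{G'}.
$$
Put $A=I+Y^TY$. By (1), the predictive density $q_G$ of $z$ given $(Y,G)$ satisfies
$$
\log q_G(z)=\sum_Su_G(S)\Big\{h_S(Y)-\tfrac12(N+\delta+|S|)\log(1+z_S^TA_S^{-1}z_S)\Big\},
$$
where $h_S$ does not depend on $z$ or $G$. All terms are integrable by Lemma A.1.

Let $\varphi_S(\Sigma)$ be the mean of $(N+\delta+|S|)\log(1+z_S^TA_S^{-1}z_S)$ over $z\sim N(0,\Sigma)$. Jensen's inequality, followed by averaging over the exchange of the two networks, gives
$$
J_N\le E\{\log q_G(z)-\log q_{G'}(z)\}=\tfrac14E\,\Xi,\qquad\Xi=\sum_Su(S)\{\varphi_S(\Sigma')-\varphi_S(\Sigma)\}.\tag{7}
$$

**Step 2: both networks fit all small margins.** For positive definite matrices, let $\eta(M_1,M_2)$ be the least $\eta\ge0$ such that $(1+\eta)^{-1}M_2\preceq M_1\preceq(1+\eta)M_2$. This quantity is symmetric, is unchanged by inversion, and does not increase on passing to principal submatrices. Also,
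$$
|(M_1-M_2)_{ab}|\le\eta(M_1,M_2)\{(M_2)_{aa}(M_2)_{bb}\}^{1/2}.\tag{8}
$$

The singular values of an $N\times k$ standard normal matrix lie within $\sqrt k+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ [3]. Union bounds therefore give a symmetric event $\Omega$, with $\Pr(\Omega^c)\le C(pN)^{-6}$, on which both networks satisfy
$$
\max_aK_{aa}\le C\log(pN),\qquad\eta(Y_S^TY_S/N,\Sigma_S)\le C\varepsilon\quad\text{for }|S|\le(2d+1)^{10}.
$$
Put $\hat\Sigma=A/N$. Since $\Sigma_S^{-1}\preceq K_S$, on $\Omega$ we have, for these sets and for both networks,
$$
\eta(\hat\Sigma_S,\Sigma_S)\le\eta(Y_S^TY_S/N,\Sigma_S)+C\varepsilon^2.\tag{9}
$$

As $A\succeq I$, we always have $|\Xi|\le CN(\operatorname{tr}\Sigma+\operatorname{tr}\Sigma')$. Lemma A.1 and the Cauchy-Schwarz inequality give $E|\Xi|1_{\Omega^c}\le C(pN)^{-2}\le C\varepsilon^3$. From now on we work on $\Omega$.

Call distance in the union of the two skeletons *joint distance*. Let $U_j$ be the set of nodes within joint distance 3 of $j$, and put
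$$
\eta_j=N^{-1/2}+\eta(\hat\Sigma_{U_j},\Sigma_{U_j})+\eta(\hat\Sigma_{U_j},\Sigma'_{U_j})\le C\varepsilon .
$$
If $a$ is within joint distance 1 of $j$, then $U_j$ contains its Markov blanket in both graphs. Row $a$ of $K$ is then row $a$ of $\Sigma_{U_j}^{-1}$ padded with zeros, and likewise for $K'$. By (8), for every $b$,
$$
|K_{ab}-K'_{ab}|\le C\eta_j(K_{aa}K_{bb})^{1/2}.\tag{10}
$$
In particular, the diagonal entries of $K$ and $K'$ agree within a factor of two. So do those of $\Sigma$ and $\Sigma'$.

**Step 3: only disagreements contribute.** The characteristic imset of $G$ is
$$
\mathrm{ch}_G(T)=\sum_{S\supseteq T}u_G(S)=\#\{j:j\in T\subseteq F_j\}\in\{0,1\},\qquad T\ne\emptyset .
$$
Call $T$ *discordant* if $\mathrm{ch}_G(T)\ne\mathrm{ch}_{G'}(T)$. Every $S$ with $u(S)\ne0$ lies in a discordant set, namely any maximal $T\supseteq S$ with $u(T)\ne0$. Let $\mathcal D$ be the set of nodes $j$ for which some $T$ satisfies $j\in T\subseteq F_j$ and $\mathrm{ch}_{G'}(T)=0$. Define $\mathcal D'$ symmetrically.

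Put $M=\hat\Sigma_S^{-1/2}\Sigma_S\hat\Sigma_S^{-1/2}$ and let $\zeta$ be a standard normal vector. Then $\varphi_S(\Sigma)=(N+\delta+|S|)E\log(1+\zeta^TM\zeta/N)$. For $0\preceq M\preceq2I$, the derivative of $\varphi_S-\operatorname{tr}M$ in a direction $\dot M$ is
$$
E\Big[\frac{\delta+|S|-\zeta^TM\zeta}{N+\zeta^TM\zeta}\,\zeta^T\dot M\zeta\Big]=O(\|\dot M\|/N).
$$
Write $[\,\cdot\,]$ for padding with zeros, put $\hat K=\sum_Su_G(S)[\hat\Sigma_S^{-1}]$, and define $\hat K'$ likewise. It follows that
$$
\Xi=\operatorname{tr}\{(\hat K-\hat K')(\Sigma'-\Sigma)\}+\sum_Su(S)\,O\{\eta(\Sigma_S,\Sigma'_S)/N\}.
$$

The entry $(\hat K-\hat K')_{ab}$ vanishes unless $a$ and $b$ lie in a common discordant set. Now $K=\sum_Su_G(S)[\Sigma_S^{-1}]$. If $a,b\in F_j$, boundedly many sets contribute to entry $(a,b)$ of $\hat K-K$ or $\hat K'-K'$, and they all lie in $U_j$. Hence (8) and (10) give
$$
|(\hat K-\hat K')_{ab}|\le C\eta_j\kappa(F_j),\qquad|(\Sigma'-\Sigma)_{ab}|\le C\eta_jw(F_j).
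$$
The remainder terms with $S\subseteq F_j$ are $O(\eta_j^2)$. Treating $\mathcal D'$ in the same way and using exchangeability, we obtain
$$
E|\Xi|1_\Omega\le C\,E\Big[1_\Omega\sum_{j\in\mathcal D}\eta_j^2\,\kappa(F_j)w(F_j)\Big].\tag{11}
$$

**Step 4: counting the disagreements.** Call an edge $ab$ of $G$ *weak* if $|K_{ab}|\le C_1\varepsilon(K_{aa}K_{bb})^{1/2}$, and define weak edges of $G'$ using $K'$. By (10), we can choose the constant $C_1$ so that an edge which is not weak has a nonzero entry in the other network's precision matrix. Its ends are then within distance 2 in the other graph. We divide the nodes $j\in\mathcal D$ into four cases.

*Case 1: a weak edge of either graph has an end within joint distance 2 of $j$.* Choose a nearest such edge, preferring $G$ in ties. A shortest path from $j$ to this edge contains no weak edge, so its nearer end is within distance 4 of $j$ in both graphs. If the chosen edge belongs to $G'$, then no edge of $G$ at $j$ is weak, and $F_j$ is within distance 2 of $j$ in $G'$.

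In either event, $F_j$ lies in the ball of radius 10 about the head of the chosen edge, in that edge's own graph. Each edge is thus chosen by boundedly many nodes $j$. By (3) and exchangeability, Case 1 contributes at most
$$
C\varepsilon^2E\sum_{i\to h\text{ in }G}\kappa_hw_h1\{|K_{ih}|\le C_1\varepsilon\kappa_h\}\le Cs\varepsilon^3
$$
to (11).

Outside Case 1, the set $U_j$ lies within distance 6 of $j$ in each graph. We claim that then
$$
r_j\le C\eta_j.\tag{12}
$$
Choose $T$ with $j\in T\subseteq F_j$ and $\mathrm{ch}_{G'}(T)=0$. Let $b$ be the last element of $T$ in a topological order of $G'$. There is some $a\in T\setminus F'_b$. With $R=T\cup P'_b\subseteq U_j$, the local Markov property of $G'$ gives $\{(\Sigma'_R)^{-1}\}_{ab}=0$. By (8), $|(\Sigma_R^{-1})_{ab}|\le C\eta_j\kappa_j$, which proves (12).

*Case 2: Case 1 fails, and $G'$ has an edge $i\to l$ whose ends are nonadjacent in $G$ and are both within joint distance 2 of $j$.* Here $U_j\subseteq B'_l$. Apply the proof of (12) to $T=\{i,l\}$, with the graphs exchanged. The resulting set $R$ lies in $U_j$, so $r'_l\le C\eta_j$.

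*Case 3: Cases 1 and 2 fail, and $j$ is on no cycle of length three or four in $G$.* Every adjacency of $G'$ between nodes within joint distance 2 of $j$ is now an adjacency of $G$. So $j$ is on no such cycle in $G'$ either.

Each $a\in P_j$ is adjacent to $j$ in $G'$. Otherwise, since $a\to j$ is not weak, the two nodes would share a child in $G'$, and $G$ would have a triangle through $j$. The set $T$ chosen above therefore has at least three elements. As $T\not\subseteq F'_j$, there are distinct $a,b\in P_j$ with $j\to a$ in $G'$.

In both graphs, $a$ and $b$ are nonadjacent and $j$ is their only common neighbour. Equation (2) gives $K'_{ab}=0$ and $K_{aj}K_{bj}=\omega_j^2K_{ab}$. Using (10) twice,
$$
|K'_{aj}K'_{bj}|\le|K_{aj}K_{bj}|+C\eta_j\kappa(F_j)^2\le C\eta_j(\kappa'_j)^2.
$$
Since $G'$ has no triangle through $j$, the left side is the numerator of a term of the second kind in $r'_j$. Thus $r'_l\le C\eta_j$ and $U_j\subseteq B'_l$ again hold, now with $l=j$.

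We bound Cases 2 and 3 together. Put
$$
\xi_j=N^{-1/2}+\varepsilon^2+\min\{1,\eta(Y_{B_j}^TY_{B_j}/N,\Sigma_{B_j})\},
$$
and define $\xi'_l$ symmetrically. By (9), $\eta_j\le C\max(\xi_j,\xi'_l)$. According to which of the two is larger, the summand in (11) is bounded by one of the terms in
$$
C\xi_j^2\kappa_jw_j1\{r_j\le C\xi_j\}+C(\xi'_l)^2\kappa'_lw'_l1\{r'_l\le C\xi'_l\}.
$$
Each $l$ arises from boundedly many $j$, because $j\in B'_l$.

Given $G$, the variable $\xi_j$ is a function of the eigenvalues of a standard Wishart matrix, and so is independent of $\theta$. The singular value bound gives $E(\xi_j^3\mid G)\le C(N^{-1/2}+\varepsilon^2)^3$. Isolated nodes have $r_j=\infty$. By (4) and exchangeability, Cases 2 and 3 contribute at most
$$
Cs\{N^{-3/2}\log N+\varepsilon^6\log(1/\varepsilon)\}\le Cs\varepsilon^3.
$$

*Case 4: Cases 1 and 2 fail, and $j$ is on a cycle of length three or four in $G$.* The expected number of nodes on such cycles is at most $4s_0$. By (12) and (4), applied conditionally on $G$, the contribution is at most $Cs_0\varepsilon^3\log(1/\varepsilon)$.

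Adding the four contributions proves (6). ∎

## Appendix C

Here we prove Theorem 3.1(b). The first two steps are used again in Appendix D.

**Step 1: single-edge components.** Under the sparsity prior, each directed edge has conditional probability at most $\beta$ given all the others. So $G$ can be coupled inside a random directed graph with independent edges of probability $\beta$. It follows that $s\le Cp$ and $s_0\le C$, which gives the upper bound in Theorem 3.1(b). It also follows that $G$ has at least $e^{-2\lambda}p/2$ isolated nodes, with probability tending to one.

Let $G^\flat$ consist of the components of $G$ with at least two edges, and let $\nu$ be the number of remaining nodes. Given $G^\flat$, these nodes carry a matching $\mathcal M$ with probability proportional to $(2\beta)^{|\mathcal M|}$, whose edges are oriented by fair coins.

The matching polynomial of a complete graph is a Hermite polynomial [6]. Consequently, the generating function of the numbers of matchings of each size on $\nu$ nodes is
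$$
\prod_{a\le\nu/2}(1+t_ax),\qquad0<t_a\le4\nu,\quad\sum_at_a=\binom\nu2 .
$$
Thus $|\mathcal M|$ is a sum of independent Bernoulli variables with means
$$
q_a=\frac{2\beta t_a}{1+2\beta t_a}\le q:=\frac{8\lambda}{1+8\lambda}.
$$
Their total mean is at least $c\nu(\nu-1)/p$. Hence $|\mathcal M|\ge cp$ with probability tending to one.

**Step 2: two variables.** For two columns and $k$ rows, put $A=I+Y^TY$ and $\hat\rho_k=A_{12}/\sqrt{A_{11}A_{22}}$. By (1), the Bayes factor in favour of an edge is
$$
\mathrm{BF}_k=\frac{\Gamma(\frac{k+\delta+1}2)\Gamma(\frac\delta2)}{\Gamma(\frac{k+\delta}2)\Gamma(\frac{\delta+1}2)}\,(A_{11}A_{22})^{-1/2}(1-\hat\rho_k^2)^{-(k+\delta+1)/2}.\tag{13}
$$
For $t\le1/4$, let $\Theta_t$ be the set on which both variances lie in $[1,2]$ and the correlation $\rho$ lies in $[t,2t]$. Given an edge, the prior density of these three quantities is continuous and positive, so $\Pr(\Theta_t)\ge ct$.

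Suppose that $Nt^2\to\infty$. Uniformly on $\Theta_t$, we then have $A_{aa}/N=\Sigma_{aa}\{1+o_P(1)\}$ and $\hat\rho_N=\rho\{1+o_P(1)\}$. Therefore, with probability tending to one,
$$
\mathrm{BF}_N\le CN^{-1/2}e^{3Nt^2}.\tag{14}
$$

**Step 3: the information in one row.** Split the nodes into two fixed halves. Let $G^*$ be $G$ without those single-edge components that point from the first half to the second. Let $I_1,I_2$ be the isolated nodes of $G^*$ in the two halves. Given $G^*$, the rest of $G$ is a matching directed from $I_1$ to $I_2$, with weight $\beta$ per edge.

Let $\mathcal F$ consist of $Y$, $G^*$ and the coordinates of the new row $z$ outside $I_2$. Given $(\mathcal F,G)$, the $z_j$ with $j\in I_2$ are independent. Their densities $q_{j,P_j}$ depend on $G$ only through $P_j$. The chain rule gives
$$
J_N\ge E\sum_{j\in I_2}\mathcal I_j,
$$
where $\mathcal I_j$ is the mutual information of $P_j$ and $z_j$ under their conditional law given $\mathcal F$ and all other parent sets.

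Under this law, write $\alpha_S=\Pr(P_j=S)$. Then
$$
\alpha_\emptyset=\Big\{1+\beta\sum_i\mathrm{BF}_N(i,j)\Big\}^{-1},
$$
where the sum is over the nodes of $I_1$ that are not parents of any node other than $j$. The divergence between two densities is at least the squared $L^2$ distance between their square roots. Since a mean minimises squared distance,
$$
\mathcal I_j\ge\tfrac12\sum_{S,S'}\alpha_S\alpha_{S'}\|\sqrt{q_{j,S}}-\sqrt{q_{j,S'}}\|_2^2\ge\alpha_\emptyset\sum_S\alpha_S\|\sqrt{q_{j,S}}-\sqrt{q_{j,\emptyset}}\|_2^2 .
$$
Consequently
$$
J_N\ge E\sum_{j\in I_2}\alpha_\emptyset\|\sqrt{q_{j,P_j}}-\sqrt{q_{j,\emptyset}}\|_2^2.\tag{15}
$$

Fix $G$ and one of the deleted components $i\to j$, and take $t=\varepsilon/4$. For large $p$, the following hold together with probability at least $ct$: the parameters of the pair lie in $\Theta_t$, the approximations of Step 2 hold within a factor of two, (14) holds, and $1\le|z_i|\le2$. On this event $\beta\,\mathrm{BF}_N(i,j)\le1$.

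Every other candidate parent $i'$ is isolated in $G$. Its column is independent of the pair and has density $f$, so $\mathrm{BF}_N(i',j)$ has conditional mean one. By Jensen's inequality, $\alpha_\emptyset$ has conditional mean at least $1/(2+\lambda)$.

On the same event, $q_{j,\{i\}}$ is a Student density with scale of order one and location $z_iA_{ij}/A_{ii}$, whose magnitude is of order $t$. The density $q_{j,\emptyset}$ is symmetric about zero. Their masses on $(0,\infty)$ differ by at least $ct$, so the squared distance in (15) is at least $ct^2$.

Each deleted component therefore contributes at least $ct^3$ to (15). By Step 1 and symmetry, their expected number is at least $cp$. Hence, for large $p$ and all $N\ge C_0\log p$,
$$
J_N\ge cp\,\varepsilon^3.\tag{16}
$$
Lemma 3.1 now completes the proof of Theorem 3.1(b). ∎

## Appendix D

**Proof of Theorem 3.2.** Along any subsequence on which $\varrho$ is bounded, $\log(pn)\le C\log n$ eventually. Since $s\le Cp$, $s_0\le C$ and $m\log n=o(n)$, Theorem 3.1(a) gives
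$$
E\,D(\pi_B,\pi_R)\le C\varrho+o(1).
$$
We use the standard inequalities $\mathrm{TV}\le\sqrt{D/2}$ and $\mathrm{TV}\le1-\frac12e^{-D}$, together with Jensen's inequality. They show that $E\,\mathrm{TV}\to0$ if $\varrho\to0$, and that $E\,\mathrm{TV}$ stays away from one if $\varrho$ is bounded. Both equivalences will therefore follow, by passing to subsequences, once we prove
$$
E\,\mathrm{TV}(\pi_B,\pi_R)\ge1-e^{-c\varrho}-o(1).\tag{17}
$$

We first represent the matching $\mathcal M$ of Appendix C by independent choices. Given $G^\flat$, draw a size as a sum of independent Bernoulli variables with means $q_a/q$. Let $\mathcal M^+$ be a uniform matching of that size on the remaining nodes, and retain each of its pairs independently with probability $q$. The retained matching has the required law of size and is uniform given its size, so we may take it to be $\mathcal M$. Put $U=(G^\flat,\mathcal M^+)$. Given $U$, the pairs of $\mathcal M^+$ are independent copies of the two-variable problem, with prior edge probability $q$.

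Let $\mathcal A=\sum_G\sqrt{\pi_B(G)\pi_R(G)}$, so that $\mathrm{TV}\ge1-\mathcal A$. Since $U$ is independent of the data given $G$, extending both posteriors to $(G,U)$ leaves $\mathcal A$ unchanged. Let $\mathcal A_u$ be the corresponding affinity of the posteriors conditional on $U=u$. The Cauchy-Schwarz inequality gives
$$
\mathcal A=\sum_u\sqrt{\pi_B(u)\pi_R(u)}\,\mathcal A_u\le\Big\{\sum_u\pi_B(u)\mathcal A_u\Big\}^{1/2}.
$$
Therefore
$$
(E\mathcal A)^2\le E\mathcal A_U=E(1-h)^{|\mathcal M^+|}\le e^{-cph}+o(1),\tag{18}
$$
where $1-h$ is the mean affinity in the two-variable problem.

In that problem, let $\alpha_k$ be the posterior edge probability after $k$ rows, and let $\Delta=\log(\mathrm{BF}_n/\mathrm{BF}_N)$. Then
$$
h\ge\tfrac12E(\sqrt{\alpha_n}-\sqrt{\alpha_N})^2=\tfrac q2E\big[(1-\sqrt{\alpha_N/\alpha_n})^2\mid\text{edge}\big],
$$
$$
\alpha_N/\alpha_n=\alpha_N+(1-\alpha_N)e^{-\Delta}.
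$$

Take $t=\frac14\sqrt{\log N/N}$. The following estimates hold uniformly on $\Theta_t$. By (14), $\alpha_N=o_P(1)$. The assumption on $m$ gives $\rho\sqrt m\to0$. Let $Z_1,Z_2$ be the columns of the $m$ additional rows, and put $W=Z_1^TZ_2/\sqrt{m\Sigma_{11}\Sigma_{22}}$. Then $EW^2\ge1$ and $EW^4\le C$, so $\Pr(|W|\ge\frac12)\ge c$ by the Paley-Zygmund inequality.

The additional rows multiply each $A_{aa}$ by $1+O_P(m/N)$. Hence
$$
\hat\rho_n-\hat\rho_N=\frac{\sqrt m}N\{W+o_P(1)\}=o_P(\rho).
$$
In the logarithm of (13), the gamma ratio and the factor $(A_{11}A_{22})^{-1/2}$ change by $O_P(m/N)$. The change of exponent contributes $O_P(m\rho^2)$. Both changes are $o_P(\rho\sqrt m)$. The change in $\hat\rho$ contributes $N\rho(\hat\rho_n-\hat\rho_N)\{1+o_P(1)\}$. Thus
$$
\Delta=\rho\sqrt m\{W+o_P(1)\},\qquad1-\sqrt{\alpha_N/\alpha_n}=\tfrac12\Delta\{1+o_P(1)\}.
$$
Since $\Pr(\Theta_t)\ge ct$, we conclude that $h\ge cmt^3$. So $ph\ge c\varrho$, and (18) gives (17). ∎

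**Proof of Theorem 3.3.** Use the notation of Appendix B. On $\Omega$, every $j\in\mathcal D$ either falls in Case 1 or satisfies $r_j\le C\varepsilon$. Since $\kappa_jw_j\ge1$, Lemma A.3 gives
$$
E|\mathcal D|\le Cs\varepsilon\log(1/\varepsilon),
$$
the contribution of $\Omega^c$ being at most $p\Pr(\Omega^c)$. There are at most $2^d(|\mathcal D|+|\mathcal D'|)$ discordant sets.

An adjacency present in only one graph is a discordant pair. A v-structure present in only one graph either is a discordant triple or contains a discordant pair, and each pair lies in boundedly many v-structures. This proves (a).

For (b), score equivalence implies that $G$ is independent of the data given its equivalence class. Hence $J_k=H_k-H_{k+1}$. For fixed $p$ and $k\to\infty$, part (a) shows that two posterior draws are equivalent with probability tending to one. There are finitely many classes, so $H_k\to0$ and
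$$
H_N=\sum_{k\ge N}J_k .
$$
Summing (6) gives the upper bounds, and summing (16) gives the lower bound. ∎
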